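\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\cU}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tW}{\widetilde W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}

\title[Third grade fluids with square integrable controls]{Optimal control of two dimensional third grade fluids by square integrable forces}
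\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the velocity tracking problem for a planar third grade fluid with Navier-slip boundary conditions. Its optimality system is known for $H^3$ initial data and controls bounded in $L^2(0,T;H^1)$. We derive it for $H^2$ initial data and an arbitrary closed convex set of square integrable controls, which allows pointwise constraints or no constraint at all. The linearized and adjoint equations are solved with an arbitrarily small loss of regularity. We show that the control-to-state mapping is of class $C^{1,\gamma}$ with values in $C([0,T];H^s)$ when $s+\gamma<1$, and that this fails when $s+\gamma=1$. We also obtain a Pontryagin principle and, for $H^3$ initial data and the usual constraints, second order conditions and uniqueness of the optimal control for a large cost intensity.
\end{abstract}

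\maketitle
\noindent\textbf{MSC:} 35Q35, 49K20, 76A05, 76D55

\tableofcontents

\section{Introduction}

We wish to steer the velocity $y$ of an incompressible third grade fluid, contained in a smooth bounded domain $D\subset\mathbb R^2$, towards a target $y_d$. The control is a body force $U$, and the quantity to be minimized is
\begin{equation}\label{cost}
J(U,y)=\frac12\int_0^T\|y-y_d\|_2^2\,dt+\frac\lambda2\int_0^T\|U\|_2^2\,dt,\qquad\lambda\ge0.
\end{equation}
With $v(y)=y-\alpha_1\Delta y$ and $A(y)=\nabla y+(\nabla y)^T$, the velocity and the pressure $\mathbf P$ obey
\begin{multline}\label{eq}
\partial_tv(y)-\nu\Delta y+y\cdot\nabla v(y)+(\nabla y)^Tv(y)\\
-(\alpha_1+\alpha_2)\dv\big(A(y)^2\big)-\beta\dv\big(|A(y)|^2A(y)\big)=-\nabla\mathbf P+U,
\end{multline}
together with a Navier-slip condition at the wall. The cost measures only the $L^2$ norm of the force, and our purpose is to solve the control problem in that space.

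Equation \eqref{eq} belongs to the Rivlin--Ericksen hierarchy of fluids of differential type. The cubic term, which is absent for second grade fluids, gives a shear dependent viscosity. The thermodynamic restrictions on the viscosity $\nu$ and the moduli $\alpha_1,\alpha_2,\beta$ were found by Fosdick and Rajagopal \cite{FR}. Amrouche and Cioranescu \cite{AmC} constructed $H^3$ solutions under the no-slip condition, for short times or small data. Busuioc and Iftimie observed that the cubic term yields global $H^2$ solutions for large data, first in the whole space \cite{BI1} and then under the Navier-slip condition \cite{BI2}. In two dimensions these solutions are unique. Thus every $H^2$ initial velocity and every square integrable force determine a state.

For the planar Navier--Stokes equations, first and second order optimality conditions with square integrable controls are classical \cite{AT,TW}. For fluids of differential type the theory has required more regularity. Arada and Cipriano \cite{AC} treated second grade fluids with controls bounded in $L^2(0,T;H(\curl))$, and pointed out that their method reaches its limits when the controls or the initial data are rough. Uniqueness for that problem is studied in \cite{ACC}, and a boundary control problem in \cite{K}.

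The work closest to ours is that of Tahraoui and Cipriano \cite{TC}. For \eqref{cost}--\eqref{eq}, with $y_0\in H^3$ and controls in a ball of $L^2(0,T;H^1)$, they proved the existence of an optimal control, the first order optimality conditions, and uniqueness for large $\lambda$. Stochastic versions were obtained by the same authors \cite{TC2}, up to a stopping time, and by Kinra and Cipriano \cite{KC}, globally in time on the torus. In all these works the state lies in $H^3$. The resulting restriction on the controls excludes the unconstrained problem for \eqref{cost}, as well as admissible sets defined by pointwise bounds.

We remove the additional regularity of both the initial velocity and the controls (Theorem \ref{main}). The proof in \cite{TC} relies on the Lipschitz dependence of the state, in $H^2$, on the force. For square integrable forces this property is false, even in $H^1$. Theorem \ref{diff} gives the exact range of spaces in which the control-to-state mapping remains continuously differentiable.

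Our starting point is that the $H^1$ and $H^2$ estimates for the adjoint equation each fail only by the square root of a logarithm. After adding a viscosity $\eps^2$, they hold with constants of size $\exp(C\sqrt{\log(1/\eps)})$, which is smaller than any negative power of $\eps$. We pair this regularized adjoint state with the difference of two states, taking $\eps$ equal to the distance between the controls. Several known ideas enter here. The logarithmic argument goes back to Yudovich \cite{Y} and to Brezis and Gallouet \cite{BG}, and such arguments were applied to the state equation in \cite{BI1,BI2}. Estimates with loss of regularity for transport equations are due to Bahouri and Chemin \cite{BC}, and Danchin \cite{D} studied the case of an arbitrarily small loss. The comparison of successive regularizations is in the spirit of Bona and Smith \cite{BS}.

Section \ref{S2} contains the setting and the main results. Section \ref{S3} gives the estimates for the linearized operator, and Section \ref{S4} a stability result. The adjoint equation is solved in Section \ref{S5} and is used in Section \ref{S6} to differentiate the control-to-state mapping. In Section \ref{S7} we obtain an optimal control and the optimality system. Section \ref{S8} deals with second order conditions and uniqueness, and Section \ref{S9} with the sharpness of the differentiability result.

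\section{Formulation of the control problem and main results}\label{S2}

\subsection{The state equation}
Let $D\subset\mathbb R^2$ be bounded, simply connected and smooth, with outer unit normal $\eta$ and unit tangent $\tau$. Let $Q=D\times(0,T)$. The state solves \eqref{eq} in $Q$, with
\begin{equation}\label{bc}
\dv y=0\ \text{ in }Q,\qquad y\cdot\eta=0,\quad\eta\cdot A(y)\tau=0\ \text{ on }\partial D\times(0,T),\qquad y(0)=y_0.
\end{equation}
Throughout the article the fluid is of grade exactly three:
\[
\nu\ge0,\qquad\alpha_1>0,\qquad\beta>0,\qquad|\alpha_1+\alpha_2|\le\sqrt{24\nu\beta}.
\]

\subsection{Functional spaces and notations}
We write $(\nabla y)_{ij}=\partial_jy_i$, and use the same symbols for spaces of scalar, vector and matrix fields. The $L^2(D)$ product is $(\cdot,\cdot)$ and the $L^q(D)$ norm is $\|\cdot\|_q$. Set
\begin{align*}
H&=\{u\in L^2(D):\dv u=0,\ u\cdot\eta=0\text{ on }\partial D\},&V&=H\cap H^1(D),\\
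W&=\{u\in V\cap H^2(D):\eta\cdot A(u)\tau=0\text{ on }\partial D\},&\tW&=W\cap H^3(D),
\end{align*}
and $(u,\phi)_V=(u,\phi)+\frac{\alpha_1}2(A(u),A(\phi))$. If $B\in H^1(D)$ is a symmetric matrix field with $\eta\cdot B\tau=0$ on $\partial D$, then
\begin{equation}\label{green}
-(\dv B,\phi)=\tfrac12(B,A(\phi)),\qquad\phi\in V.
\end{equation}
In particular $(v(u),\phi)=(u,\phi)_V$ for $u\in W$ and $\phi\in V$.

Let $\mathbb P$ be the Leray projector and $\Lambda u=\mathbb Pv(u)$. By Korn's inequality and the regularity theory of the Stokes problem with Navier conditions \cite[Thm.~3]{BR}, $\Lambda\ge I$ is self-adjoint in $H$, with domain $W$, compact resolvent and smooth eigenfunctions. We use the Hilbert scale
\[
X^s=D(\Lambda^{s/2}),\qquad|u|_s=\|\Lambda^{s/2}u\|_2,\qquad X^{-s}=(X^s)'.
\]
For $s=0,1,2,3$ these spaces are $H,V,W,\tW$, and $|\cdot|_s$ is equivalent to the $H^s$ norm. By interpolation, $X^s\hookrightarrow H^s(D)$ for $0\le s\le3$. Since $\mathbb P$ is bounded on $L^2$ and on $H^1$, we have $X^s=H\cap H^s(D)$ for $0\le s\le1$. We will also need the inequality (\cite[Lem.~5]{BI2}, \cite[Lem.~2.2]{AC})
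\begin{equation}\label{pressure}
\|v(u)-\Lambda u\|_{H^1}\le C|u|_2,\qquad u\in\tW.
\end{equation}

The control space is $\cU=L^2(Q)$, with product $(\cdot,\cdot)_Q$, norm $\|\cdot\|_Q$ and balls $\cB_R=\{\|U\|_Q\le R\}$. The state space is $\cY=L^\infty(0,T;W)\cap H^1(0,T;V)$. It embeds compactly in $C([0,T];X^s)$ for $s<2$.

A trace free symmetric $2\times2$ matrix satisfies $A^2=\frac12|A|^2I$, so the term of \eqref{eq} containing $\alpha_1+\alpha_2$ is a gradient. Put
\begin{gather*}
[u,w]=u\cdot\nabla w-w\cdot\nabla u,\qquad\Sigma(A)=\nu A+\beta|A|^2A,\\
F(y,\phi)=\tfrac12\big(\Sigma(A(y)),A(\phi)\big)+(v(y),[\phi,y]).
\end{gather*}
A solution of \eqref{eq}, \eqref{bc} is a function $y\in\cY$ with $y(0)=y_0$ such that, for almost every $t$,
\begin{equation}\label{state}
(\partial_ty,\phi)_V+F(y,\phi)=(U,\phi)\qquad\text{for all }\phi\in V.
\end{equation}
The next result is due to Busuioc and Iftimie \cite[Thm.~1 and its proof]{BI2}. The estimates are also collected in \cite[Lem.~2.2--2.4]{TC}. The bound on $\partial_ty$ follows from $|F(y,\phi)|\le C(|y|_2+|y|_2^3)|\phi|_1$.

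\begin{theorem}\label{BI}
Let $y_0\in W$ and $U\in\cB_R$. Then \eqref{state} has a unique solution $y=:S(U)$, and
\begin{equation}\label{H2}
\|y\|_{\cY}^2+\int_Q|A(y)|^2|\nabla A(y)|^2\,dx\,dt\le C,
\end{equation}
where $C$ depends only on $D,T,R,y_0$ and the material constants. If $y_0\in\tW$, then $S$ maps bounded subsets of $L^2(0,T;H^1(D))$ into bounded subsets of $L^\infty(0,T;\tW)$.
\end{theorem}

Generic constants $C$ may depend on the same quantities, on $y_d$ and on the regularity exponents, but not on $\eps$. For $0<\eps\le\frac12$ we set $\ell_\eps=\sqrt{\log(1/\eps)}$, and we write $\cE(\eps)$ for \emph{any quantity of the form $Ce^{C\ell_\eps}$}. Since $\ell_{2^{-k}\eps}\le\ell_\eps+\sqrt k$, for every $\theta>0$ we have
\begin{equation}\label{E}
\lim_{\eps\to0}\eps^\theta\cE(\eps)=0,\qquad\sum_{k\ge0}2^{-k\theta}\cE(2^{-k}\eps)\le C_\theta\,\cE(\eps).
\end{equation}

\subsection{Control problem}
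Our assumption is
\begin{equation}\label{H}\tag{H}
\begin{gathered}
y_0\in W,\qquad y_d\in\cU,\qquad\lambda\ge0,\\
\Uad\subset\cU\text{ is nonempty, closed and convex, and is bounded if }\lambda=0.
\end{gathered}
\end{equation}
With $j(U)=J(U,S(U))$, the control problem is
\begin{equation}\label{P}
\min\{j(U):U\in\Uad\}.
\end{equation}
Local minimizers are understood in the norm of $\cU$.

\subsection{Main results}
The linearized and adjoint equations are those of \cite{TC}. Their solutions are specified in Definitions \ref{deflin} and \ref{defadj}.

\begin{theorem}\label{main}
Assume \eqref{H}. Then \eqref{P} has a solution. Let $\tilde U$ be any local minimizer and $\tilde y=S(\tilde U)$. The adjoint equation \eqref{adj} with $y=\tilde y$ and $f=\tilde y-y_d$ has a unique solution $\tilde p$. For each $\psi\in\Uad$, the linearized equation \eqref{lin} with $y=\tilde y$ and $h=\psi-\tilde U$ has a unique solution $\tilde z$. They satisfy
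\[
\tilde p\in C([0,T];X^{1+s}),\qquad\tilde z\in C([0,T];X^s)\qquad\text{for all }s<1,
\]
the duality property
\[
\int_0^T(\psi-\tilde U,\tilde p)\,dt=\int_0^T(\tilde y-y_d,\tilde z)\,dt,
\]
and the optimality condition
\begin{equation}\label{VI}
\int_0^T(\psi-\tilde U,\tilde p+\lambda\tilde U)\,dt\ge0\qquad\text{for all }\psi\in\Uad.
\end{equation}
\end{theorem}

The main ingredient is part (a) of the next theorem. Part (b) shows that its exponents cannot be improved.

\begin{theorem}\label{diff}
\begin{enumerate}
\item[(a)] Let $y_0\in W$, $s\ge0$, $\gamma>0$ and $s+\gamma<1$. Then $S:\cU\to C([0,T];H^s(D))$ is Fr\'echet differentiable, $S'(U)h$ is the solution of \eqref{lin}, and $S'$ is $\gamma$-H\"older continuous on bounded sets. Consequently $j$ is of class $C^{1,\gamma}$ on bounded sets for every $\gamma<1$.
\item[(b)] Let $y_0=0$. On every neighbourhood of $0$ in $\cU$, the mapping $S$ fails to be Lipschitz into $L^2(0,T;H^1(D))$, and fails to be of class $C^{1,1-s}$ into $L^2(0,T;H^s(D))$ for each $s\in[0,1)$. Moreover, there is $y_d\in\cU$ such that $j'$ is not Lipschitz on any neighbourhood of $0$.
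\end{enumerate}
\end{theorem}

Despite (b), a second order theory in $\cU$ is possible. Call $\tilde U\in\Uad$ \emph{stationary} if it satisfies \eqref{VI} with its own adjoint state. For $\lambda>0$ this means $\tilde U=P_{ad}(-\tilde p/\lambda)$, where $P_{ad}$ is the projection of $\cU$ onto $\Uad$. Consider the assumption
\begin{equation}\label{H'}\tag{H$'$}
y_0\in\tW,\quad\lambda>0,\quad P_{ad}\text{ maps bounded sets of }L^2(0,T;H^1(D))\text{ to bounded sets of that space}.
\end{equation}
The last condition holds for $\Uad=\cU$, for $\Uad=\cB_R$, and for sets bounded in $L^2(0,T;H^1(D))$. It also holds for $\Uad=\{U:U(x,t)\in K\text{ a.e.}\}$ with $K\subset\mathbb R^2$ closed and convex, since $P_{ad}$ is then the composition with a Lipschitz function. For a stationary $\tilde U$, let $\mathcal T=\mathbb R_+(\Uad-\tilde U)$ and
\[
\mathcal C=\overline{\mathcal T}\cap\ker j'(\tilde U),\qquad\mathcal C_0=\overline{\mathcal T\cap\ker j'(\tilde U)}.
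\]
These two cones coincide for box constraints, which are polyhedric \cite{BoSh}.

\begin{theorem}\label{second}
Assume \eqref{H} and \eqref{H'}.
\begin{enumerate}
\item[(a)] Let $\tilde U$ be stationary and let $\cQ$ be the quadratic form \eqref{Q} at $\tilde U$. If $\tilde U$ is a local minimizer, then $\cQ\ge0$ on $\mathcal C_0$. If $\cQ>0$ on $\mathcal C\setminus\{0\}$, then there is $c>0$ such that $j(U)\ge j(\tilde U)+c\|U-\tilde U\|_Q^2$ for all $U\in\Uad$ with $\|U-\tilde U\|_Q\le c$.
\item[(b)] For every sufficiently large $R$ there is $\lambda_0$ such that, for $\lambda>\lambda_0$, problem \eqref{P} has exactly one solution, and this solution is the only stationary control in $\cB_R$.
\end{enumerate}
\end{theorem}

\begin{remark}
A closed ball of $L^2(0,T;H^1(D))$ is closed, convex and bounded in $\cU$. For this choice and $y_0\in\tW$, we have $\tilde y\in L^\infty(0,T;\tW)$ by Theorem \ref{BI} and $\tilde p\in\cY$ by Proposition \ref{propadj}. Theorem \ref{main} then reduces to \cite[Thm.~2.5]{TC}. Theorem \ref{second}(b) extends the uniqueness result \cite[Thm.~2.6]{TC}, although we do not track the value of $\lambda_0$. A Pontryagin principle, valid without convexity of the constraint, is given in Proposition \ref{pont}.
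\end{remark}

\section{Linearized state equation}\label{S3}

For $y,w\in W$ and $\phi\in V$ we expand
\begin{equation}\label{expand}
F(y+w,\phi)=F(y,\phi)+a_y(w,\phi)+\cR_y(w,\phi),
\end{equation}
where, with $\Sigma'(A)B=(\nu+\beta|A|^2)B+2\beta(A:B)A$,
\begin{align*}
a_y(w,\phi)&=\tfrac12\big(\Sigma'(A(y))A(w),A(\phi)\big)+(v(w),[\phi,y])+(v(y),[\phi,w]),\\
\cR_y(w,\phi)&=q_y(w,\phi)+\tfrac\beta2\big(|A(w)|^2A(w),A(\phi)\big),\\
q_y(w,\phi)&=(v(w),[\phi,w])+\tfrac\beta2\big(|A(w)|^2A(y)+2(A(y):A(w))A(w),A(\phi)\big).
\end{align*}
In this section we estimate these forms using only the quantities controlled by \eqref{H2}.

\subsection{Two auxiliary lemmas}
The first lemma is a version of the inequality of \cite{BG}.

\begin{lemma}\label{log}
For $0<\eps\le\frac12$,
\[
\|u\|_\infty\le C\big(\ell_\eps\|u\|_{H^1}+\eps\|u\|_{H^{4/3}}\big),\qquad
\|gu\|_2\le C\|g\|_{H^1}\big(\ell_\eps\|u\|_2+\eps\|u\|_{H^{1/3}}\big).
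\]
\end{lemma}

\begin{proof}
Extend the functions to $\mathbb R^2$ and write $u=u^\flat+u^\sharp$, cutting the Fourier transform at frequency $\eps^{-3}$. The Cauchy--Schwarz inequality gives $\|u^\flat\|_\infty\le C\ell_\eps\|u\|_{H^1}$ and $\|u^\sharp\|_\infty\le C\eps\|u\|_{H^{4/3}}$. For the second estimate, split $g$ in the same way and use
\[
\|g^\sharp u\|_2\le\|g^\sharp\|_6\|u\|_3\le C\|g^\sharp\|_{H^{2/3}}\|u\|_{H^{1/3}}\le C\eps\|g\|_{H^1}\|u\|_{H^{1/3}}.\qedhere
\]
\end{proof}

The bracket preserves the Navier-slip conditions. This fact underlies the geometric description of the averaged Euler equations in \cite{MRS}. We include a proof, because it is the reason why no boundary terms appear below.

\begin{lemma}\label{bracket}
The bracket is bounded from $W\times W$ to $V$ and from $\tW\times\tW$ to $W$. For $u,\phi\in W$,
\begin{align}
|(v(u),[u,\phi])|&\le C\big\||\nabla\phi||\nabla u|+(|\nabla\phi|+|\nabla^2\phi|)|u|\big\|_2\,|u|_1\label{br1}\\
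&\le C|\phi|_2\big(\ell_\eps|u|_1+\eps|u|_{4/3}\big)|u|_1.\label{br2}
\end{align}
\end{lemma}

\begin{proof}
The bracket is bounded from $H^2\times H^2$ to $H^1$ and from $H^3\times H^3$ to $H^2$, and it preserves the divergence free condition. By density of the span of the eigenfunctions, it suffices to check the boundary conditions for smooth $u,w\in W$.

On $\partial D$ write $\partial_\tau\eta=k\tau$, $\partial_\tau\tau=-k\eta$ and $u=u_\tau\tau$. The two boundary conditions give
\[
\eta\cdot(\nabla u)\tau=-ku_\tau,\qquad\tau\cdot(\nabla u)\eta=ku_\tau.
\]
The first identity, for $u$ and $w$, yields $[u,w]\cdot\eta=0$. Set $\mathcal L_uB=u\cdot\nabla B+(\nabla u)^TB+B\nabla u$. Differentiating the bracket, we find
\begin{equation}\label{lie}
A([u,w])=\mathcal L_uA(w)-\mathcal L_wA(u).
\end{equation}
Let $B$ be symmetric with $\eta\cdot B\tau=0$ on $\partial D$. Differentiation of this relation along the boundary gives
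\[
\eta\cdot(u\cdot\nabla B)\tau=ku_\tau(\eta\cdot B\eta-\tau\cdot B\tau)=-\eta\cdot\big((\nabla u)^TB+B\nabla u\big)\tau.
\]
Thus $\eta\cdot(\mathcal L_uB)\tau=0$, and \eqref{lie} shows that $[u,w]\in W$.

For $u,\phi\in W$ we now have $(v(u),[u,\phi])=(u,[u,\phi])_V$. Insert \eqref{lie}. The terms $(u,\phi\cdot\nabla u)$ and $(A(u),\phi\cdot\nabla A(u))$ vanish, and the others give \eqref{br1}. Lemma \ref{log} gives \eqref{br2}.
\end{proof}

\subsection{Estimates for the linearized operator}
For $y\in W$ and $\phi\in\tW$ define
\begin{equation}\label{M}
\begin{split}
\cM_y\phi={}&-y\cdot\nabla v(\phi)+\alpha_1(\Delta y\cdot\nabla\phi-\Delta\phi\cdot\nabla y)+2\alpha_1\sum_{i=1}^2[\partial_iy,\partial_i\phi]\\
&-(\nabla\phi)^Tv(y)-\dv\big(\Sigma'(A(y))A(\phi)\big).
\end{split}
\end{equation}
This expression contains no third derivative of $y$, and $\phi$ enters only through its derivatives.

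\begin{lemma}\label{forms}
Let $y\in W$ be such that $m:=1+\big\||A(y)||\nabla A(y)|\big\|_2<\infty$. The following hold for $0<\eps\le\frac12$, with constants that depend on $y$ only through a bound for $|y|_2$.
\begin{enumerate}
\item[(a)] The form $a_y$ extends boundedly to $X^\sigma\times X^{3-\sigma}$ for $1\le\sigma\le2$.
\item[(b)] $a_y(u,u)\ge-C(\ell_\eps|u|_1+\eps|u|_{4/3})|u|_1$ for $u\in X^{3/2}$.
\item[(c)] $a_y(z,\phi)=(z,\cM_y\phi)$ and $\|\cM_y\phi\|_2\le Cm|\phi|_3$ for $z\in V$, $\phi\in\tW$.
\item[(d)] $|a_y(\Lambda\phi,\phi)|\le Cm(\ell_\eps|\phi|_2+\eps|\phi|_3)|\phi|_2$ for $\phi\in\tW$. If $y\in\tW$, the right side can be replaced by $C(1+|y|_3^2)|\phi|_2^2$.
\item[(e)] For $\phi\in W$ and $w$ in a bounded subset of $W$,
\[
|q_y(w,\phi)|+|\cR_y(w,\phi)|\le C|\phi|_2\big(\ell_\eps|w|_1+\eps|w|_{4/3}\big)^2,\qquad|\cR_y(w,\phi)|\le C|w|_2^2|\phi|_1.
\]
\end{enumerate}
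\end{lemma}

\begin{proof}
(a) The case $\sigma=2$ follows from $\|[\phi,w]\|_2\le C|\phi|_1|w|_2$ and $H^1\hookrightarrow L^6$. For $\sigma=1$ we also use $(v(w),[\phi,y])=(w,[\phi,y])_V$ and Lemma \ref{bracket}. The other cases follow by interpolation.

(b) For $u\in W$, use $\Sigma'(A)B:B\ge0$, $[u,u]=0$ and \eqref{br2}. The general case follows by density and (a).

(c) First let $y\in\tW$. Then $[\phi,y]\in W$, so $(z,[\phi,y])_V=(z,v([\phi,y]))$. Integrating $(v(y),\phi\cdot\nabla z)$ by parts, and applying \eqref{green} to $B=\Sigma'(A(y))A(\phi)$, we obtain $a_y(z,\phi)=(z,\cM_y\phi)$ with
\begin{equation}\label{M2}
\cM_y\phi=v([\phi,y])-\phi\cdot\nabla v(y)-(\nabla\phi)^Tv(y)-\dv\big(\Sigma'(A(y))A(\phi)\big).
\end{equation}
By the Leibniz rule this equals \eqref{M}. The part of the identity that does not involve $\Sigma'$ is linear and continuous in $y\in W$, so it extends by density. The use of \eqref{green} remains valid because $m<\infty$. Next,
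\begin{equation}\label{Mpoint}
|\cM_y\phi+y\cdot\nabla v(\phi)|\le C\big(g_1|\nabla^2\phi|+g_0|\nabla\phi|\big),
\end{equation}
where
\[
g_1=1+|\nabla y|+|A(y)|^2,\qquad g_0=|y|+|\nabla^2y|+|A(y)||\nabla A(y)|.
\]
Since $\|g_1\|_{H^1}+\|g_0\|_2\le Cm$, the bound for $\cM_y\phi$ follows.

(d) We have $(y\cdot\nabla\Lambda\phi,\Lambda\phi)=0$, so \eqref{pressure} gives $|(y\cdot\nabla v(\phi),\Lambda\phi)|\le C|\phi|_2^2$. By Lemma \ref{log}, the right side of \eqref{Mpoint} has $L^2$ norm at most $Cm(\ell_\eps|\phi|_2+\eps|\phi|_3)$. If $y\in\tW$, use instead $\|g_1\|_\infty+\|g_0\|_4\le C(1+|y|_3^2)$.

(e) The term $(v(w),[\phi,w])$ is covered by \eqref{br2}. The remaining terms are bounded by
\[
C\big\|(|A(y)|+|A(w)|)\nabla w\big\|_2\,\big\||A(\phi)|\nabla w\big\|_2,
\]
and we apply Lemma \ref{log} to each factor. The last inequality is proved as in (a).
\end{proof}

When $y=S(U)$ with $U\in\cB_R$, estimate \eqref{H2} says that $m=m(t)$ is bounded in $L^2(0,T)$. Hence the following definition makes sense.

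\begin{definition}\label{deflin}
Let $y=S(U)$ and $h\in\cU$. A solution of the linearized equation is a function $z$ which belongs to $C([0,T];X^s)$ for some $s>\frac12$ and satisfies
\begin{equation}\label{lin}
(z(t),v(\phi))+\int_0^t(z,\cM_y\phi)\,dt'=\int_0^t(h,\phi)\,dt'\qquad\text{for all }\phi\in\tW,\ t\in[0,T].
\end{equation}
\end{definition}

For $z\in\cY$ this means that $z(0)=0$ and $(\partial_tz,\phi)_V+a_y(z,\phi)=(h,\phi)$ for all $\phi\in V$, which is the formulation of \cite{TC}. Existence will be proved in Proposition \ref{propdiff} and uniqueness in Proposition \ref{duality}.

\section{A stability result}\label{S4}

The following estimate is a quantitative form of the two dimensional uniqueness theorem of \cite{BI2}. It takes the place of the Lipschitz estimate \cite[Thm.~4.1]{TC}.

\begin{theorem}\label{stab}
Let $y_1,y_2$ belong to a bounded subset of $\cY$ and let $w=y_1-y_2$. Suppose that $w(0)=0$ and
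\[
|(\partial_tw,\phi)_V+F(y_1,\phi)-F(y_2,\phi)|\le g(t)|\phi|_1\quad\text{for all }\phi\in W,\qquad\int_0^Tg\,dt\le\delta,
\]
where $0<\delta\le\frac12$. Then $\sup_t|w(t)|_1\le\delta\,\cE(\delta)$.
\end{theorem}

\begin{proof}
The function $\Sigma$ is monotone and $[w,y_1]=[w,y_2]$. Hence
\[
F(y_1,w)-F(y_2,w)\ge(v(w),[w,y_2]).
\]
Take $\phi=w$, and use \eqref{br2} with $\eps=\delta$ together with $|w|_{4/3}\le C$. This gives
\[
\frac12\frac d{dt}|w|_1^2\le\big(C\ell_\delta|w|_1+C\delta+g\big)|w|_1,
\]
and Gronwall's lemma concludes the proof.
\end{proof}

\section{Adjoint equation}\label{S5}

Let $U\in\cB_R$, $y=S(U)$ and $f\in\cU$. The adjoint system is
\begin{equation}\label{adj}
\begin{cases}
-\partial_tv(p)+\cM_yp=f-\nabla\pi,\qquad\dv p=0&\text{in }Q,\\
p\cdot\eta=0,\qquad\eta\cdot A(p)\tau=0&\text{on }\partial D\times(0,T),\\
p(T)=0&\text{in }D.
\end{cases}
\end{equation}
We will also need other terminal conditions.

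\begin{definition}\label{defadj}
Let $t_0\in(0,T]$ and $\chi\in H$. An adjoint state with data $(t_0,\chi,f)$ is a function $p\in C([0,t_0];X^{3/2})$ such that $p(t_0)=\Lambda^{-1}\chi$ and, in the sense of distributions on $(0,t_0)$,
\[
-\frac d{dt}(p,\phi)_V+a_y(\phi,p)=(f,\phi)\qquad\text{for all }\phi\in W.
\]
A solution of \eqref{adj} is an adjoint state with data $(T,0,f)$.
\end{definition}

For $0<\eps\le\frac12$ we consider the regularized problem
\begin{equation}\label{adjeps}
-(\partial_tp_\eps,\phi)_V+\eps^2(\Lambda p_\eps,\Lambda\phi)+a_y(\phi,p_\eps)=(f,\phi)\quad\text{for all }\phi\in W,\qquad p_\eps(t_0)=\Lambda^{-1}\chi.
\end{equation}

\begin{prop}\label{propadj}
Set $K=\|\chi\|_2+\|f\|_Q$. There is a unique adjoint state $p$ with data $(t_0,\chi,f)$. For every $\sigma<2$ it belongs to $C([0,t_0];X^\sigma)$, with norm at most $CK$. Problem \eqref{adjeps} has a solution $p_\eps\in L^2(0,t_0;\tW)\cap H^1(0,t_0;V)$ such that
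\begin{align}
\sup_t|p_\eps|_2+\eps\|p_\eps\|_{L^2(0,t_0;X^3)}&\le\cE(\eps)K,\label{p1}\\
\sup_t|p-p_\eps|_1&\le\eps\,\cE(\eps)K.\label{p2}
\end{align}
The constants do not depend on $t_0$. If $y\in L^\infty(0,T;\tW)$, then $p\in L^\infty(0,t_0;W)\cap H^1(0,t_0;V)$ with norm at most $CK$, where $C$ now also depends on $\sup_t|y|_3$.
\end{prop}

\begin{proof}
\emph{Approximation and estimate in $W$.} Use the Galerkin method for \eqref{adjeps} with the eigenfunctions of $\Lambda$. If $u$ is an approximate solution, then $\Lambda u$ is an admissible test function. Lemma \ref{forms}(d) gives
\[
-\frac12\frac d{dt}|u|_2^2+\eps^2|u|_3^2\le Cm\big(\ell_\eps|u|_2+\eps|u|_3\big)|u|_2+\|f\|_2|u|_2.
\]
By Young's inequality,
\[
-\frac d{dt}|u|_2^2+\eps^2|u|_3^2\le C(m\ell_\eps+m^2)|u|_2^2+\|f\|_2^2.
\]
Since $m$ is bounded in $L^2(0,T)$, Gronwall's lemma gives \eqref{p1} for $u$. The equation and Lemma \ref{forms}(a) then bound $\partial_tu$ in $L^2(0,t_0;V)$. A weak limit $p_\eps$ solves the linear problem \eqref{adjeps} and satisfies \eqref{p1}.

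\emph{Transition to the limit.} Now let $u=p_\eps-p_{\eps/2}$, so that $u(t_0)=0$. Test the difference of the two equations with $u$. By Lemma \ref{forms}(b) and \eqref{p1},
\[
-\frac12\frac d{dt}|u|_1^2=-a_y(u,u)-\eps^2\big(\Lambda p_\eps-\tfrac14\Lambda p_{\eps/2},\Lambda u\big)\le C\ell_\eps|u|_1^2+\eps^2\cE(\eps)K^2.
\]
Thus $\sup_t|u|_1\le\eps\cE(\eps)K$. Interpolating with \eqref{p1}, we get
\[
\sup_t|p_\eps-p_{\eps/2}|_\sigma\le\eps^{2-\sigma}\cE(\eps)K,\qquad1\le\sigma\le2.
\]
By \eqref{E}, the sequence $(p_{2^{-k}\eps})_k$ converges in $C([0,t_0];X^\sigma)$ for every $\sigma<2$. Its limit $p$ satisfies \eqref{p2}, and is an adjoint state by \eqref{p1} and Lemma \ref{forms}(a). The choice $\eps=\frac12$ gives the bound in $C([0,t_0];X^\sigma)$. The limit does not depend on $\eps$, by the next step.

\emph{Uniqueness.} Let $p$ be an adjoint state with $\chi=0$ and $f=0$. By Lemma \ref{forms}(a), $\partial_t\Lambda p\in L^\infty(0,t_0;X^{-3/2})$. We may therefore test with $p$, by the Lions--Magenes lemma for the triple $X^{3/2}\subset V\subset X^{1/2}$. Since $|p|_{4/3}$ is bounded, Lemma \ref{forms}(b) gives
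\[
-\frac d{dt}|p|_1^2\le C\ell_\eps|p|_1^2+C\eps^2.
\]
Hence $|p|_1\le\eps\cE(\eps)$ for every $\eps$, and $p=0$.

Finally, if $y\in L^\infty(0,T;\tW)$, the second bound in Lemma \ref{forms}(d) gives $\sup_t|p_\eps|_2\le CK$ uniformly in $\eps$. This bound passes to $p$, and the equation bounds $\partial_tp$.
\end{proof}

\section{Fr\'echet differentiability of the control-to-state mapping}\label{S6}

\begin{prop}\label{propdiff}
Let $U\in\cB_R$ and $y=S(U)$. There is a linear map $h\mapsto z_h$, bounded from $\cU$ to $C([0,T];X^s)$ for every $s\in[0,1)$ uniformly in $U\in\cB_R$, such that $z_h$ solves \eqref{lin}. If $U+h\in\cB_R$ and $\int_0^T\|h\|_2\,dt\le\delta$ with $0<\delta\le\frac12$, then
\begin{equation}\label{taylor}
\sup_t|S(U+h)-S(U)-z_h|_s\le\delta^{2-s}\cE(\delta).
\end{equation}
\end{prop}

\begin{proof}
Let $h$ and $\delta$ be as in the last assertion, and let $w=S(U+h)-y$. Theorems \ref{BI} and \ref{stab} give $|w|_2\le C$ and $|w|_1\le\delta\cE(\delta)$. By Lemma \ref{forms}(e) with $\eps=\delta$,
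\begin{equation}\label{rem}
|\cR_y(w,\phi)|\le\delta^2\cE(\delta)|\phi|_2.
\end{equation}
By \eqref{expand}, $w$ satisfies
\begin{equation}\label{weq}
(\partial_tw,\phi)_V+a_y(w,\phi)=(h,\phi)-\cR_y(w,\phi).
\end{equation}
Let $p$ and $p_\delta$ be given by Proposition \ref{propadj} for data $(t_0,\chi,f)$. Test \eqref{weq} with $p_\delta$ and \eqref{adjeps} with $w$. The terms $a_y(w,p_\delta)$ cancel, and
\[
(w(t_0),\chi)+\int_0^{t_0}(f,w)\,dt=\int_0^{t_0}\big\{(h,p_\delta)-\cR_y(w,p_\delta)+\delta^2(\Lambda p_\delta,\Lambda w)\big\}\,dt.
\]
From \eqref{p1}, \eqref{p2} and \eqref{rem} we deduce the key estimate
\begin{equation}\label{key}
\Big|(w(t_0),\chi)+\int_0^{t_0}(f,w)\,dt-\int_0^{t_0}(h,p)\,dt\Big|\le\delta^2\cE(\delta)\big(\|\chi\|_2+\|f\|_Q\big).
\end{equation}

Set $\zeta_k=2^k(S(U+2^{-k}h)-y)$. Apply \eqref{key} with $f=0$ to $2^{-k}h$ and to $2^{-k-1}h$, and take the supremum over $\|\chi\|_2\le1$ and $t_0$. Together with Theorem \ref{stab}, this gives
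\[
\sup_t|\zeta_{k+1}-\zeta_k|_0\le2^{-k}\delta^2\cE(2^{-k}\delta),\qquad\sup_t|\zeta_k|_1\le\delta\,\cE(2^{-k}\delta).
\]
By interpolation,
\[
\sup_t|\zeta_{k+1}-\zeta_k|_s\le2^{-k(1-s)}\delta^{2-s}\cE(2^{-k}\delta).
\]
In view of \eqref{E}, $\zeta_k$ converges in $C([0,T];X^s)$ to a limit $z_h$, and \eqref{taylor} holds because $\zeta_0=w$.

Working in $\cB_{R+1}$, we see that the limit $z_h=\lim_k\zeta_k$ exists for every $h\in\cU$, and that it is bounded in $C([0,T];X^s)$ for $h$ in a fixed small ball. By \eqref{key} with $f=0$, we have $(z_h(t_0),\chi)=\int_0^{t_0}(h,p)\,dt$. Hence $z_h$ is linear in $h$. Finally, write \eqref{weq} for $2^{-k}h$ and $\phi\in\tW$, multiply by $2^k$ and integrate in time. Lemma \ref{forms}(c) and \eqref{rem} allow us to let $k\to\infty$, and we obtain \eqref{lin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{diff}(a)]
Put $S'(U)h=z_h$ and $\rho(U,h)=S(U+h)-S(U)-S'(U)h$. By \eqref{taylor} and \eqref{E}, $\sup_t|\rho(U,h)|_s\le C\|h\|_Q^{1+\gamma}$ for $U$ and $h$ in bounded sets. This proves Fr\'echet differentiability. The H\"older continuity of $S'$ follows by taking the supremum over $\|h'\|_Q=\|h\|_Q$ in
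\[
\big(S'(U+h)-S'(U)\big)h'=\rho(U,h+h')-\rho(U,h)-\rho(U+h,h').
\]
The assertion on $j$ follows from the case $s=0$ and the chain rule. Uniqueness for \eqref{lin} is proved in Proposition \ref{duality} below.
\end{proof}

\subsection{Variation of the cost functional}

\begin{prop}\label{var}
Let $U,h,\delta$ be as in \eqref{taylor}, and let $p$ solve \eqref{adj} with $f=y-y_d$. Then
\[
\Big|j(U+h)-j(U)-(p+\lambda U,h)_Q-\frac\lambda2\|h\|_Q^2\Big|\le\delta^2\cE(\delta).
\]
In particular, $j'(U)h=(p+\lambda U,h)_Q$.
\end{prop}

\begin{proof}
With $w=S(U+h)-y$, we have
\begin{equation}\label{jdiff}
j(U+h)-j(U)=(y-y_d,w)_Q+\tfrac12\|w\|_Q^2+\lambda(U,h)_Q+\tfrac\lambda2\|h\|_Q^2.
\end{equation}
Apply \eqref{key} with $t_0=T$ and $\chi=0$ to the first term, and Theorem \ref{stab} to the second.
\end{proof}

\section{Existence of optimal control and optimality condition}\label{S7}

\subsection{Duality property}
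The solutions of \eqref{lin} and \eqref{adj} are too rough to be used as test functions for each other. We combine the regularization \eqref{adjeps} with a spectral truncation.

\begin{prop}\label{duality}
Let $y=S(U)$ and $f,h\in\cU$. If $z$ solves \eqref{lin} and $p$ solves \eqref{adj}, then $(h,p)_Q=(f,z)_Q$. Consequently $z_h$ is the only solution of \eqref{lin}.
\end{prop}

\begin{proof}
Let $z\in C([0,T];X^s)$ with $\frac12<s\le1$. Let $\Pi$ be the projection onto the eigenfunctions of $\Lambda$ with eigenvalue at most $N^2$, and let $\Pi'=I-\Pi$. We may test the equation for $z$ with $\Pi p_\eps$, and \eqref{adjeps} with $\Pi z$. The result is
\[
(f,\Pi z)_Q-(h,\Pi p_\eps)_Q=\int_0^T\big\{a_y(\Pi z,\Pi'p_\eps)-(\Pi'z,\cM_y\Pi p_\eps)+\eps^2(\Lambda p_\eps,\Lambda\Pi z)\big\}\,dt.
\]
We have $|\Pi z|_1\le N^{1-s}|z|_s$, $|\Pi'z|_0\le N^{-s}|z|_s$ and $|\Pi'p_\eps|_2\le N^{-1}|p_\eps|_3$. By Lemma \ref{forms}(a),(c) and \eqref{p1}, the right side is bounded by
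\[
C(N^{-s}+\eps^2N^{1-s})\sup_t|z|_s\int_0^Tm|p_\eps|_3\,dt\le(N^{-s}+\eps^2N^{1-s})\,\eps^{-1}\cE(\eps)\|f\|_Q\sup_t|z|_s.
\]
For $N=\eps^{-2}$ this is of order $\eps^{2s-1}\cE(\eps)$, which tends to $0$. By \eqref{p2}, the left side tends to $(f,z)_Q-(h,p)_Q$. Since $f$ is arbitrary, the identity determines $z$.
\end{proof}

\subsection{Existence of an optimal control}
Let $(U_n)$ be a minimizing sequence for \eqref{P}. It is bounded in $\cU$ by \eqref{H}, so $y_n=S(U_n)$ is bounded in $\cY$. Along a subsequence, $U_n\rightharpoonup\tilde U\in\Uad$, and $y_n$ converges to some $\tilde y$ weakly-$*$ in $\cY$ and strongly in $C([0,T];X^{5/3})$. Recall that $X^{5/3}\hookrightarrow W^{1,6}(D)$. Hence, for $\phi\in V$, the sequences $\Sigma(A(y_n))$ and $[\phi,y_n]$ converge strongly in $L^2(Q)$, while $v(y_n)$ converges weakly. We can pass to the limit in \eqref{state}, which gives $\tilde y=S(\tilde U)$. By weak lower semicontinuity of $J$, the control $\tilde U$ is optimal.

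\subsection{Necessary optimality conditions}
Let $\tilde U$ be a local minimizer and $\psi\in\Uad$. Then $j(\tilde U+\rho(\psi-\tilde U))\ge j(\tilde U)$ for small $\rho>0$, and Proposition \ref{var} gives \eqref{VI}. Together with Propositions \ref{propadj}, \ref{propdiff} and \ref{duality}, this completes the proof of Theorem \ref{main}.\qed

\medskip
The remainder in Proposition \ref{var} is measured in the $L^1$ norm in time. We can therefore also use needle variations.

\begin{prop}\label{pont}
Let $y_0\in W$ and let $\mathcal K$ be any subset of $L^2(D)$. Let $\tilde U$ be a local minimizer of $j$ on $\{U\in\cU:U(t)\in\mathcal K\text{ for a.e. }t\}$, with adjoint state $\tilde p$. Then, for almost every $t$,
\[
(\tilde p(t),\tilde U(t))+\frac\lambda2\|\tilde U(t)\|_2^2=\min_{u\in\mathcal K}\Big\{(\tilde p(t),u)+\frac\lambda2\|u\|_2^2\Big\}.
\]
\end{prop}

\begin{proof}
Let $t$ be a Lebesgue point of $(\tilde p,\tilde U)$ and of $\|\tilde U\|_2^2$. For $u\in\mathcal K$, put $h=\mathbf 1_{(t,t+\rho)}(u-\tilde U)$. As $\rho\to0$, we have $\|h\|_Q\to0$ and $\int_0^T\|h\|_2\,dt'=O(\rho)$. Proposition \ref{var} gives
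\[
0\le\int_t^{t+\rho}\Big\{(\tilde p,u-\tilde U)+\frac\lambda2\big(\|u\|_2^2-\|\tilde U\|_2^2\big)\Big\}\,dt'+o(\rho).
\]
Divide by $\rho$ and use the continuity of $\tilde p$.
\end{proof}

\section{Second order conditions and uniqueness of the optimal solution}\label{S8}

Suppose that $U\in\cB_R$ and $y=S(U)\in L^\infty(0,T;\tW)$. The solution $p$ of \eqref{adj} with $f=y-y_d$ then lies in $\cY$. By \cite[Prop.~3.2]{TC}, the linearized equation has a solution in $\cY$ for every $h\in\cU$, with a bound depending only on $\sup_t|y|_3$ and $\|h\|_Q$. This solution is $z_h$ by Proposition \ref{duality}, so
\begin{equation}\label{zY}
\|z_h\|_{\cY}\le C\|h\|_Q.
\end{equation}
Define
\begin{equation}\label{Q}
\cQ(h)=\lambda\|h\|_Q^2+\cQ_0(h),\qquad\cQ_0(h)=\|z_h\|_Q^2-2\int_0^Tq_y(z_h,p)\,dt.
\end{equation}
By Lemma \ref{forms}(e) with $\eps=\frac12$, $q_y(\cdot,p)$ is a bounded quadratic form on $X^{4/3}$, uniformly in time. By \eqref{zY}, the map $h\mapsto z_h$ is compact from $\cU$ to $C([0,T];X^{4/3})$. Therefore $|\cQ_0(h)|\le C\|h\|_Q^2$, and $\cQ_0$ is weakly sequentially continuous.

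In the next expansion, no regularity is required of the competing control $U+h$.

\begin{prop}\label{exp2}
For $U+h\in\cB_R$,
\[
\big|j(U+h)-j(U)-j'(U)h-\tfrac12\cQ(h)\big|\le C\|h\|_Q^{9/4},
\]
where $C$ depends on $\sup_t|y|_3$ but not on $\lambda$.
\end{prop}

\begin{proof}
The left side is bounded and does not depend on $\lambda$, so we may assume that $\delta=\|h\|_Q$ is small. Let $w=S(U+h)-y$ and $z=z_h$. By \eqref{expand}, $y+z$ satisfies \eqref{state} with right side $(U+h,\phi)+\cR_y(z,\phi)$. Moreover $|\cR_y(z,\phi)|\le C\delta^2|\phi|_1$ by Lemma \ref{forms}(e) and \eqref{zY}. Theorem \ref{stab}, applied to $y+w$ and $y+z$, gives $|w-z|_1\le C\delta^{15/8}$. Interpolating with the bounds in $W$, we obtain successively, uniformly in time,
\begin{equation}\label{wz}
|w-z|_{4/3}\le C\delta^{5/4},\qquad|w|_{4/3}\le C\delta,\qquad|w|_{5/3}\le C\delta^{1/2}.
\end{equation}
Since $p\in\cY$, we can test \eqref{weq} with $p$ and the adjoint equation with $w$. This yields
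\[
(y-y_d,w)_Q=(h,p)_Q-\int_0^T\cR_y(w,p)\,dt.
\]
By \eqref{wz},
\[
|\cR_y(w,p)-q_y(z,p)|\le C|w-z|_{4/3}|w+z|_{4/3}+C\|\nabla w\|_3^2\|\nabla w\|_6\|\nabla p\|_6\le C\delta^{9/4}.
\]
Likewise $\big|\|w\|_Q^2-\|z\|_Q^2\big|\le C\delta^{9/4}$. Insert these relations in \eqref{jdiff}.
\end{proof}

\subsection{Proof of Theorem \ref{second}}
A stationary control satisfies $\tilde U=P_{ad}(-\tilde p/\lambda)$, and $\tilde p\in C([0,T];V)$ by Proposition \ref{propadj}. By \eqref{H'} and Theorem \ref{BI}, its state lies in $L^\infty(0,T;\tW)$. The bound is uniform over $\lambda\ge1$ and stationary controls in $\cB_R$. Thus Proposition \ref{exp2} applies at every stationary control.

(a) We follow the standard argument for Legendre forms \cite{BoSh}. If $\tilde U$ is a local minimizer and $h\in\mathcal T\cap\ker j'(\tilde U)$, the expansion along $\rho h$ gives $\cQ(h)\ge0$. This extends to $\mathcal C_0$ by continuity.

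Suppose now that $\cQ>0$ on $\mathcal C\setminus\{0\}$ and that quadratic growth fails. There are then $\rho_n\downarrow0$ and $h_n\in\mathcal T$ with $\|h_n\|_Q=1$ such that $j(\tilde U+\rho_nh_n)\le j(\tilde U)+\rho_n^2/n$. We may assume that $h_n\rightharpoonup h\in\overline{\mathcal T}$. The expansion gives
\[
\rho_n^{-1}j'(\tilde U)h_n+\tfrac12\cQ(h_n)\le o(1).
\]
Since $j'(\tilde U)h_n\ge0$, it follows that $h\in\mathcal C$ and $\limsup\cQ(h_n)\le0$. But
\[
\cQ(h_n)\to\lambda+\cQ_0(h)=\cQ(h)+\lambda(1-\|h\|_Q^2)>0,
\]
which is a contradiction.

(b) Fix $U_*\in\Uad$. For $\lambda\ge1$, every solution of \eqref{P} lies in $\cB_R$ provided that $R^2\ge\|U_*\|_Q^2+\|S(U_*)-y_d\|_Q^2$. If $\tilde U\in\cB_R$ is stationary, Proposition \ref{exp2} gives
\[
j(U)\ge j(\tilde U)+\Big(\frac\lambda2-C\Big)\|U-\tilde U\|_Q^2\qquad\text{for all }U\in\Uad\cap\cB_R,
\]
with $C$ independent of $\lambda\ge1$ and of $\tilde U$. For $\lambda>\max(1,2C)$, every solution of \eqref{P} therefore equals $\tilde U$. Solutions exist and are stationary by Theorem \ref{main}, so the assertion follows.\qed

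\section{Sharpness of the differentiability result}\label{S9}

We prove Theorem \ref{diff}(b). The reference force creates a vortex that is small in $H^2$ but whose core rotates with a large angular velocity $M$, and then removes it quickly. The perturbation shifts the vortex before its removal. The removal then misses, and leaves a velocity of order $M$ in the core. This velocity displaces a second vortex, created afterwards inside the core. Shifting a fine structure by a smooth flow is a familiar way to disprove uniform dependence on the data; see \cite{HM}. The first vortex is what allows us to reach the endpoint exponents.

Let $y_0=0$ and assume, after a translation, that $0\in D$. For a large integer $M$, set
\[
L=M^8,\qquad\varrho=e^{-2L},\qquad\kappa=M^{-1/2},\qquad t_i=\frac{iT}4,\qquad t_*=t_2+M^{-2}<t_3.
\]
In this section, $c$ and $C$ are positive constants independent of $M$. Let $B_\varrho$ be the disc of radius $\varrho$ centred at $0$. Fix $\mu\in C_c^\infty(B_1)$ with integral $1$, let $\mu_\varrho=\varrho^{-2}\mu(\cdot/\varrho)$, and put
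\[
\bar u=\int_D\mu_\varrho u\,dx,\qquad\osc(u)=\varrho^{-1}\|u-\bar u\|_{L^2(B_\varrho)}.
\]
Then
\begin{equation}\label{osc}
|\bar u|\le C\sqrt L\,|u|_1,\qquad\osc(u)\le C\varrho^{\sigma-1}|u|_\sigma\quad(0\le\sigma\le\tfrac32).
\end{equation}
The first bound follows from $\|\mu_\varrho\|_{H^{-1}(\mathbb R^2)}^2\le C\log(1/\varrho)$. The second is clear for $\sigma=0$. For $\sigma=\frac32$ it follows from Poincar\'e's inequality and $\|\nabla u\|_{L^2(B_\varrho)}\le C\varrho^{1/2}\|\nabla u\|_4$, and for the other values by interpolation.

\begin{prop}\label{counter}
There are $U_M,h_M\in\cU$ with $\|U_M\|_Q\to0$ and $\|h_M\|_Q\le C$ such that $z_M=S'(U_M)h_M$ satisfies
\[
\int_0^T\osc(z_M)\,dt\ge c\sqrt M-C.
\]
\end{prop}

\begin{proof}
We omit the index $M$.

\emph{Step 1: the first vortex.} Fix $b\in C_c^\infty(1,2)$ with $b\ge0$ and $\int b=1$. For each $r>0$, let $g(\cdot,r)$ solve
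\[
\alpha_1\partial_tg+\nu g+2\beta g^3=0,\qquad g(0,r)=\frac ML\,b\Big(\frac{\log(1/r)}L\Big).
\]
The flow of this equation is smooth and fixes $0$. Hence, on $[0,T]$, we have $cg(0,r)\le g(t,r)\le g(0,r)$ and $|\partial_t^i(r\partial_r)^kg|\le CM/L$ for $i\le1$, $k\le2$. With $x^\perp=(-x_2,x_1)$, define
\[
Y(t,x)=\Omega(t,|x|)\,x^\perp,\qquad\Omega(t,r)=\int_r^\infty g(t,r')\,\frac{dr'}{r'}.
\]
The field $Y$ is smooth, divergence free and supported in $\{|x|\le e^{-L}\}$. On $B_\varrho$ it equals $\Omega(t,0)x^\perp$, and $cM\le\Omega(t,0)\le M$. In the polar frame, $A(Y)=-g(e_r\otimes e_\theta+e_\theta\otimes e_r)$. Thus $|A(Y)|\le C$ and
\begin{equation}\label{nostress}
\alpha_1\partial_tA(Y)+\Sigma(A(Y))=0.
\end{equation}
For $Y^*\in\{Y,\partial_tY\}$, differentiation gives
\[
|Y^*|\le CM|x|,\qquad|\nabla Y^*|\le CM,\qquad|\nabla^2Y^*|+|x||\nabla^3Y^*|\le\frac{CM}{L|x|}\mathbf 1_{\{\varrho<|x|<e^{-L}\}}.
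\]
Consequently,
\begin{equation}\label{Ybounds}
|Y^*|_2+\big\||x|\nabla^3Y^*\big\|_2\le\frac{CM}{\sqrt L},\qquad\big\|(|Y|+|\nabla Y|+|\nabla^2Y|)u\big\|_2\le CM\|u\|_{H^1}.
\end{equation}
In the last bound we used $2L\ge\log(1/|x|)$ for $|x|>\varrho$, and the planar Hardy inequality $\|u/(|x|\log|x|)\|_{L^2(B_{r_0})}\le C\|u\|_{H^1}$ for a fixed small $r_0$.

\emph{Step 2: the reference control.} Choose a smooth $\theta:[0,T]\to[0,1]$ with $\theta(0)=0$, $\theta=1$ on $[t_1,t_2]$, $\theta=0$ on $[t_*,T]$ and $|\theta'|\le CM^2$. Fix a nonzero $\vartheta\in C_c^\infty(t_3,T)$ and a nonzero divergence free field $G\in C_c^\infty(B_1)$. Set
\begin{gather*}
y=\theta(t)Y(t,x)+\kappa\,\vartheta(t)\,\varrho\,G(x/\varrho),\\
U=\partial_tv(y)+y\cdot\nabla v(y)+(\nabla y)^Tv(y)-\dv\Sigma(A(y)).
\end{gather*}
Then $y=S(U)$. For $t\le t_*$, Step 1 gives $\|U(t)\|_2\le CM^3/\sqrt L=C/M$. For $t\ge t_*$, we have $|U|\le C\kappa\varrho^{-1}\mathbf 1_{B_\varrho}$. Hence $\|U\|_Q\le CM^{-1/2}$.

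\emph{Step 3: shifting the vortex.} Fix a divergence free field $E\in C_c^\infty(D)$ equal to $e_1$ near $0$. Fix a smooth function $\xi(t)$ equal to $0$ on $[0,t_1]$ and to $1$ near $t_2$. For small $\rho$ and $t\in[t_1,t_2]$, consider
\[
y^\rho=\rho\xi'E+Y^\rho,\qquad Y^\rho(t,x)=Y(t,x-\rho\xi(t)e_1).
\]
We insert $y^\rho$ in the state equation. The convective term $Y\cdot\nabla v(Y)+(\nabla Y)^Tv(Y)$ is a radial field, hence a gradient. Near the support of $Y^\rho$ we have $E=v(E)=e_1$. The mixed convective terms are therefore $\rho\xi'\partial_1v(Y^\rho)+\rho\xi'\nabla Y^\rho_1$, and the first of them cancels the contribution of the shift to $\partial_tv(Y^\rho)$. The fields $A(E)$ and $A(Y^\rho)$ have disjoint supports. Using \eqref{nostress}, we find that $y^\rho$ satisfies \eqref{state} on $[t_1,t_2]$ with the force
\[
\rho\xi''v(E)-\dv\Sigma(\rho\xi'A(E))+(\partial_tY)(t,x-\rho\xi e_1).
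\]
Let $h$ be the derivative of this force at $\rho=0$, extended by zero:
\[
h=\mathbf 1_{(t_1,t_2)}\big(\xi''v(E)-\nu\xi'\Delta E-\xi\,\partial_1\partial_tY\big).
\]
By \eqref{Ybounds}, $\|h\|_Q\le C$. Let $z=S'(U)h$. Since $y$ is smooth, $z\in\cY$ by \eqref{zY}. Proposition \ref{propdiff} gives $\sup_t\|z\|_2\le C$.

Differentiating the equation for $y^\rho$ at $\rho=0$ shows that $\xi'E-\xi\partial_1Y$ solves the linearized equation on $[0,t_2]$. It coincides there with $z$, by the energy estimate that follows from \eqref{br1}. Hence
\[
z(t_2)=Z:=-\partial_1Y(t_2),\qquad\bar Z=-\Omega(t_2,0)e_2,\qquad|Z|_1\le\frac{CM}{\sqrt L},\qquad\|Z\|_\infty\le CM.
\]

\emph{Step 4: removing the vortex.} On $[t_2,t_*]$ we have $y=\theta Y$. The function $u=z-Z$ vanishes at $t_2$ and satisfies
\[
(\partial_tu,\phi)_V+a_y(u,\phi)=-a_y(Z,\phi).
\]
By \eqref{br1} and \eqref{Ybounds}, $a_y(u,u)\ge-CM|u|_1^2$. In $a_y(Z,\phi)$ we integrate $(v(Z),\phi\cdot\nabla y)$ by parts once, and use the bounds of Step 1:
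\begin{align*}
|a_y(Z,\phi)|&\le C|Z|_1\big(|\phi|_1+\|\phi\cdot\nabla y\|_{H^1}+\big\||v(y)||\phi|\big\|_2\big)\\
&\quad+C\big(\big\||y||v(Z)|\big\|_2+\|v(y)\|_2\|Z\|_\infty\big)|\phi|_1\le\frac{CM^2}{\sqrt L}|\phi|_1.
\end{align*}
Since $t_*-t_2=M^{-2}$, Gronwall's lemma gives $|u(t_*)|_1\le C/\sqrt L$. By \eqref{osc},
\begin{equation}\label{mean}
|\bar z(t_*)+\Omega(t_2,0)e_2|\le C.
\end{equation}

\emph{Step 5: the velocity in the core persists.} Let $I=\int_0^T\osc(z)\,dt$. On $[t_*,T]$ only the second vortex is present. Write $\cM_y\phi=-\nu\Delta\phi+\cN\phi$, so that
\begin{equation}\label{late}
\frac d{dt}(z,v(\phi))-\nu(z,\Delta\phi)+(z,\cN\phi)=0,\qquad\phi\in\tW.
\end{equation}
By \eqref{M}, $\cN\phi$ is supported in $B_\varrho$ and
\begin{equation}\label{N}
\|\cN\phi\|_2\le\frac{C\kappa}\varrho\,n(\phi),\qquad n(\phi):=\sum_{k=1}^3\varrho^{k-1}\|\nabla^k\phi\|_{L^2(B_\varrho)}.
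\end{equation}
Take $\phi_i=\Lambda^{-1}\mathbb P(\mu_\varrho e_i)$ for $i=1,2$. Then $(z,v(\phi_i))=\bar z_i$, $|\phi_i|_2\le C\varrho^{-1}$ and $|\phi_i|_3\le C\varrho^{-2}$. By duality, the embeddings $X^2\hookrightarrow L^\infty$ and $X^{1/2}\hookrightarrow L^4$ give
\[
|\phi_i|_0\le C\|\mu_\varrho\|_1\le C,\qquad\|\nabla\phi_i\|_4\le C|\phi_i|_{3/2}\le C\|\mu_\varrho\|_{4/3}\le C\varrho^{-1/2}.
\]
Thus $n(\phi_i)\le C$. Since $-\alpha_1\Delta\phi_i=v(\phi_i)-\phi_i$, relations \eqref{late} and \eqref{N} yield
\[
\Big|\frac{d\bar z}{dt}+\frac\nu{\alpha_1}\bar z\Big|\le C\big(1+\osc(z)+\kappa|\bar z|\big).
\]
Gronwall's lemma and \eqref{mean} first give $|\bar z|\le C(M+I)$. Inserting this bound in the right side, we obtain
\begin{equation}\label{persist}
\big|\bar z(t)+\Omega(t_2,0)e^{-\nu(t-t_*)/\alpha_1}e_2\big|\le C(1+I+\kappa M),\qquad t\in[t_*,T].
\end{equation}

\emph{Step 6: the second vortex is displaced.} Now take $\phi=(\partial_2G)(x/\varrho)$. The fields $v(\phi)$, $\Delta\phi$ and $\cN\phi$ are supported in $B_\varrho$ and have $L^2$ norm at most $C/\varrho$. The first two have integral zero. In \eqref{M2}, all terms except $(\nabla\phi)^Tv(y)$ are divergences of compactly supported fields. Therefore
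\[
\int_D\cN\phi\,dx=-\int_D(\nabla\phi)^Tv(y)\,dx=\kappa\vartheta\,\Gamma,\qquad
\Gamma_i=\int_{B_1}\big(\varrho^2\partial_iG\cdot\partial_2G+\alpha_1\nabla\partial_iG:\nabla\partial_2G\big)\,dx.
\]
Here $|\Gamma|\le C$ and $\Gamma_2\ge c$. Write $z=(z-\bar z)+\bar z$ in \eqref{late}, multiply by $\vartheta$, and integrate by parts in time. The terms containing $z-\bar z$ are bounded by $CI$, so
\[
\kappa\Big|\int_{t_3}^T\vartheta^2\,\Gamma\cdot\bar z\,dt\Big|\le CI.
\]
By \eqref{persist}, the left side is at least $c\kappa M-C\kappa(1+I+\kappa M)$. As $\kappa=M^{-1/2}$, we conclude that $c\sqrt M\le C(1+I)$.
\end{proof}

\subsection{Proof of Theorem \ref{diff}(b)}
Set
\[
\zeta_{M,k}=2^k\big(S(U_M+2^{-k}h_M)-S(U_M)\big),\qquad d_{M,k}=\zeta_{M,k+1}-\zeta_{M,k}.
\]
Then $\zeta_{M,k}\to z_M$ in $C([0,T];H)$ as $k\to\infty$. If $S$ were Lipschitz near $0$ into $L^2(0,T;H^1(D))$, the functions $z_M$ would be bounded in $L^2(0,T;V)$ for large $M$. By \eqref{osc} with $\sigma=1$, this contradicts Proposition \ref{counter}.

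We claim next that there are no $s\in[0,1)$, $N$ and $C$ such that
\begin{equation}\label{impossible}
\|d_{M,k}\|_{L^2(0,T;X^s)}\le C2^{-k(1-s)}\qquad\text{for all }M,k\ge N.
\end{equation}
Indeed, Theorem \ref{BI} gives $\sup_t|\zeta_{M,k}|_2\le C2^k$. Interpolation with \eqref{impossible} would give $\|d_{M,k}\|_{L^2(0,T;X^{3/2})}\le C2^{k/2}$. Writing $z_M=\zeta_{M,N}+\sum_{k\ge N}d_{M,k}$ and using \eqref{osc}, we would obtain
\[
\int_0^T\osc(z_M)\,dt\le C2^N+C\sum_{k\ge N}\min\big\{(2^k\varrho)^{1/2},(2^k\varrho)^{-(1-s)}\big\}.
\]
The right side is bounded independently of $M$, again contradicting Proposition \ref{counter}.

If $S$ were of class $C^{1,1-s}$ near $0$ into $L^2(0,T;H^s(D))$, Taylor's formula would give \eqref{impossible}. This proves the second assertion.

Finally, suppose that for every $y_d\in\cU$ the derivative $j'$ is Lipschitz on some neighbourhood of $0$. Subtracting the costs with targets $y_d$ and $0$, we see that $U\mapsto(S(U),y_d)_Q$ has the same property. Hence the closed, convex and symmetric sets
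\[
\{y_d\in\cU:\ 2^k|(d_{M,k},y_d)_Q|\le N\text{ for all }M,k\ge N\},\qquad N\in\mathbb N,
\]
cover $\cU$. By Baire's theorem, one of them contains a ball centred at $0$. This gives \eqref{impossible} with $s=0$, which is impossible.\qed

\end{document}
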